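\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\tilP}{\tilde{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
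\newcommand{\fsum}{\mathop{{\sum}^{\flat}}}
\DeclareMathOperator{\var}{Var}

\title{Fundamental limits of sparse linear regression to constant order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The replica-symmetric formula gives the mutual information and the minimum mean-square error (MMSE) of sparse linear regression with $m$ observations up to an error $o(m)$. We determine both quantities, without normalization, up to an error that tends to zero. Each equals its replica prediction plus an explicit correction built from the second and fourth posterior cumulants of a scalar Gaussian channel. The remaining error is $O(m^{-1+\eps})$ for the mutual information and $O(m^{-1/2+\eps})$ for the total MMSE. One formula covers linear and polynomially sublinear sparsity, provided that the replica potential has a nondegenerate global minimum. This condition holds automatically for bounded signals with $O(n^\alpha)$ nonzero entries, $\delta n^{\alpha}$ observations, $\alpha<1$, and noise bounded away from zero.
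\end{abstract}

\section{Introduction}
Recovering a sparse vector from noisy random projections is a basic task in compressed sensing, multiuser communication and statistical learning. In the Bayesian setting its difficulty is measured by the mutual information and the MMSE. The replica method expresses both through a one-dimensional optimization problem, and the prediction has been proved in several regimes. These theorems describe the two quantities after division by the size of the system. They leave open whether the prediction is wrong by a bounded amount or by a power of the dimension. The question matters most for sublinear sparsity, where a very long signal may come with a modest number of observations. This paper computes the discrepancy.

\subsection{Related Papers}
For a number of observations $m$ proportional to the dimension $n$, the replica formula is due to Tanaka \cite{Tanaka} and Guo and Verd\'u \cite{GV}. It was proved, under various conditions on the prior, by Reeves and Pfister \cite{RP} and Barbier et al.\ \cite{BDMK}, and later by adaptive interpolation \cite{BM,BKMMZ}.

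For $k=o(n)$ nonzero entries, Reeves, Xu and Zadik \cite{RXZ} found an all-or-nothing transition for binary signals with $k\le n^{1/2-\eps}$. Luneau, Barbier and Macris \cite{LBM} proved the replica formula for generalized linear models with $k\asymp n^\alpha$, $\alpha>8/9$ and $m\asymp k\log(n/k)$. Their bound on the error per observation is at best about $n^{-1/12}$. Takeuchi \cite{Tak1,Tak2} studied message passing and recovery thresholds at sublinear sparsity. Our starting point is Theorem 1 of Truong \cite{Truong}. It concerns $k=O(n^\alpha)$, $m=\delta n^\alpha$, $0<\alpha\le1$, a finite alphabet and noise bounded below. Assuming a unique minimizer of the potential, it states replica formulas for the mutual information and the MMSE with errors $o(n^\alpha)$.

Less is known beyond the leading order. For a Gaussian prior the mutual information is a linear spectral statistic, whose constant term is given by Bai and Silverstein \cite{BS}. For other priors the closest result is that of El Alaoui, Krzakala and Jordan \cite[Theorem 2]{EKJ}. They computed the constant term of the free energy of the spiked Wigner model, for a fixed bounded prior and with error $O(n^{-1/2})$. A related central limit theorem for overlaps appears in \cite{CCM}. We follow the plan of \cite{EKJ}, which is to evaluate the remainder of an interpolation by Talagrand's cavity method \cite{Tal}. We know of no earlier formula of this kind for regression with a non-Gaussian prior, even for $m\asymp n$.

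\subsection{Contributions}
\begin{itemize}
\item We give the mutual information with additive error $O(m^{-1+\eps})$ and the total MMSE with additive error $O(m^{-1/2+\eps})$, in place of $o(m)$. The constant terms are explicit.
\item The nonzero entries may follow any law with finite moments, and the noise may vanish subpolynomially. The theorem applies to $m\asymp k\log(n/k)$ with $k=n^\alpha$ for every $\alpha\in(0,1)$. There the correction can grow like $\log n$.
\item The proof eliminates the overlaps of the residuals by an exact identity. This leaves a closed recursion for the distances between posterior samples, with errors controlled by $m$ rather than $n$.
\end{itemize}

\subsection{Paper Organization}
Section \ref{sec:setting} describes the model. Section \ref{sec:limits} contains the main theorem and its proof. Section \ref{sec:eval} checks the hypothesis and evaluates the correction in three regimes. Supporting proofs are in Appendices A--C.

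\section{Problem Settings}\label{sec:setting}
\subsection{Problem settings}
We observe $\bA\in\mathbb R^{m\times n}$ and
\begin{equation}\label{model}
\bY=\bA\bS+\sqrt{\Delta}\,\bW ,
\end{equation}
where $\bA,\bS,\bW$ are independent. The parameters $m$, $k$, $\Delta$ depend on $n$, and $n\to\infty$. The assumptions are the following.
\begin{enumerate}
\item The entries of $\bA$ are i.i.d.\ $N(0,1/m)$, and those of $\bW$ are i.i.d.\ $N(0,1)$.
\item The entries of $\bS$ are i.i.d.\ with law $\tilP_0=(1-\rho)\delta_0+\rho P_0$, where $\rho=k/n$ and $1\le k\le n$. The law $P_0$ is fixed and has finite moments of all orders.
\item For some fixed $\alpha_0>0$ and all large $n$, $m\ge n^{\alpha_0}$.
\item $k\le m^{1+o(1)}$ and $\Delta\ge m^{-o(1)}$.
\end{enumerate}

\subsection{Notations}
Logarithms are natural, and $\phi(y)=\frac12(y-1-\log y)$.

For deterministic $\Lambda>0$, we write $X\prec\Lambda$ or $X=O_\prec(\Lambda)$ if $\|X\|_{L^p}\le C_{p,\eps}m^\eps\Lambda$ for all $p\ge1$, all $\eps>0$ and all large $n$, uniformly in any auxiliary parameters. This is a moment version of the notation of \cite{EKY}. It is compatible with products, conditional expectations and integrals over parameters. Assumption 4 says that $k/m\prec1$ and $1/\Delta\prec1$. Rosenthal's inequality gives $\|\bS\|^2\prec m$.

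For a sequence $(t_a)_{a\ge1}$ that is constant for $a>N$, define the \emph{signed sum}
\[
\fsum_a t_a=\sum_{a\le N}t_a-(N-1)t_{N+1}.
\]
It does not depend on the choice of $N$, and it is the ordinary sum for finitely supported sequences. We have $\fsum_a1=1$ and $\fsum_{b\ne a}1=0$. An array $(K_{ab})_{a,b\ge1}$ is \emph{tame} if, for some $N$, it is invariant under all permutations of the indices that fix $1,\dots,N$. For a tame array the two iterated signed sums exist and agree, as one sees by writing them out. All cutoffs $N$ below are independent of $n$.

\section{Information-Theoretic Fundamental Limits}\label{sec:limits}
Consider the scalar channel $\sqrt\lambda S+Z$ with independent $S\sim\tilP_0$ and $Z\sim N(0,1)$. Let $v_2$ and $v_4$ be the variance and the fourth cumulant of the posterior law of $S$. Put
\[
J(\lambda)=\frac nm I(S;\sqrt\lambda S+Z),\qquad E(\lambda)=\frac nm\bbE v_2,\qquad s(\lambda)=\frac1{\Delta+E(\lambda)} .
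\]
The replica-symmetric potential is
\[
\Phi(\lambda)=J(\lambda)+\phi(\Delta\lambda),\qquad\lambda>0 .
\]
Let $\lambda_*$ be a global minimizer. We measure its nondegeneracy by
\begin{equation}\label{gap}
\kappa=\inf_{z>0,\ z\ne1}\frac{\Phi(z\lambda_*)-\Phi(\lambda_*)}{\phi(z)} .
\end{equation}
Finally, define the following functions of $\lambda$:
\begin{gather}
\mu_1=\frac nm s^2\,\bbE v_2^2,\qquad\mu_2=\frac nm s^2\,\bbE v_4,\qquad\mu_3=\frac nm s^2\var(v_2),\notag\\
\Psi=-\frac14\log(1-\mu_1)+\frac12\log\Big(1-\mu_1+\frac{\mu_2}2\Big)-\frac{\mu_2+\mu_3}{4(1-\mu_1)} .\label{Psi}
\end{gather}

\begin{theorem}\label{main}
Suppose that Assumptions 1--4 hold and that $\kappa\ge m^{-o(1)}$. Then $\Psi$ is well defined and smooth near $\lambda_*$, and for every $\eps>0$,
\begin{align}
I(\bS;\bY|\bA)&=m\Phi(\lambda_*)+\Psi(\lambda_*)+O(m^{-1+\eps}),\label{mainI}\\
\bbE\big\|\bS-\bbE[\bS|\bY,\bA]\big\|^2&=mE(\lambda_*)+\frac{2\Psi'(\lambda_*)}{1-\mu_1(\lambda_*)}+O(m^{-1/2+\eps}).\label{mainE}
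\end{align}
\end{theorem}

\begin{remark} We add three comments on the statement.
\begin{itemize}
\item The first terms in \eqref{mainI} and \eqref{mainE} are the replica predictions. In the notation of \cite{Truong}, $m\Phi(\lambda)=n^\alpha f_{n,\mathrm{RS}}(u;v)$ with $v=m\Delta/n$ and $\lambda=m/(n(u+v))$. Thus the potential printed there corresponds to matrix entries of variance $1/n$, although the model is stated with variance $1/m$. Both readings are covered here, since $\Delta$ has no upper bound.
\item The condition on $\kappa$ is a quantitative form of uniqueness of the minimizer, and Section \ref{sec:eval} verifies it. It excludes phase transition points. At those we prove only the leading order of the mutual information (Lemma \ref{first}).
\item For a Gaussian $\tilP_0$ we have $\mu_2=\mu_3=0$ and $\Psi=\frac14\log(1-\mu_1)$. This is the classical correction for real Wishart matrices \cite{BS}.
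\end{itemize}
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
We write the error of the replica formula as an integral of a second moment, and then compute that moment up to $O_\prec(m^{-2})$. We use the I-MMSE relation \cite{GSV} throughout: for a square-integrable vector $\Theta$ and independent standard Gaussian noise, $\frac{d}{du}I(\Theta;\sqrt u\,\Theta+\bW)$ is half the MMSE of $\Theta$. The same holds conditionally on side information.

\medskip\noindent\emph{Step 1: An auxiliary model.}
For $\gamma,h,h_n\ge0$ and $q\in[0,1]$, suppose that we observe $\bA$ and
\begin{equation}\label{aux}
\bY=\theta(\bS)+\bW,\qquad\tilde Y_i=\sqrt{h_i}\,S_i+\tilde W_i\quad(i\le n).
\end{equation}
Here $\theta(\bx)=\sqrt\gamma\,\bA(x_1,\dots,x_{n-1},\sqrt q\,x_n)^T$, $h_i=h$ for $i<n$, and the $\tilde W_i$ are independent standard Gaussians. The model is \emph{homogeneous} if $q=1$ and $h_n=h$. In that case set $\calI(\gamma,h)=m^{-1}I(\bS;\bY,\tilde\bY|\bA)$. Then $\calI(0,h)=J(h)$, and \eqref{model} corresponds to $(\gamma,h)=(1/\Delta,0)$.

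Let $\bx^1=\bS$, and let $\bx^2,\bx^3,\dots$ be independent samples from the posterior. These \emph{replicas} are i.i.d.\ given the observations. In particular each $\bx^a$ has law $\tilP_0^{\otimes n}$, and each residual $\bw^a=\bY-\theta(\bx^a)$ is standard Gaussian. Write $\nu$ for the overall expectation, and put
\[
d_{ab}=\tfrac12(x_n^a-x_n^b)^2,\qquad L_{ab}=\frac1{2m}\sum_{i<n}(x_i^a-x_i^b)^2+\frac qm d_{ab},\qquad Q_{ab}=\frac{\bw^a\cdot\bw^b}m .
\]

\begin{lemma}\label{ident}
Let $f$ be a fixed function of finitely many replicas, of polynomial growth. Then
\begin{equation}\label{deriv}
\partial_{h_n}\nu(f)=-\frac12\fsum_{a,b}\nu(fd_{ab}),\qquad\partial_q\nu(f)=-\frac\gamma2\fsum_{a,b}\nu(fd_{ab}Q_{ab}),
\end{equation}
and the analogue of the first formula holds for every coordinate. Moreover, for $a\ne b$,
\begin{equation}\label{rowid}
\nu(fQ_{ab})+\fsum_{c\ne a}\nu\big(f\,[1+\gamma(L_{ab}+L_{ac}-L_{bc})]\,Q_{ac}\big)=\nu(f).
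\end{equation}
\end{lemma}
The proof is in Appendix A. Taking $f=1$ in \eqref{rowid} and using exchangeability gives $\nu((1+\gamma L_{12})Q_{12})=1$. In the homogeneous model the I-MMSE relation reads $2\partial_h\calI=\nu(L_{12})$ and $2\gamma\,\partial_\gamma\calI=1-\nu(Q_{12})$. Hence, for any number $E\ge0$,
\begin{equation}\label{dgamma}
2\,\partial_\gamma\calI=\nu(L_{12}Q_{12})=\frac{E+\nu((L_{12}-E)Q_{12})}{1+\gamma E}.
\end{equation}

\medskip\noindent\emph{Step 2: The scalar channel.}
If $q=0$ and $h_n=\lambda$, the last coordinates of the replicas are independent of the others and are replicas of the scalar channel. There
\begin{equation}\label{cumul}
\bbE v_2=\nu(d_{12}),\qquad\bbE v_2^2=\nu(d_{12}d_{34}),\qquad\bbE v_4=\nu(2d_{12}^2-6d_{12}d_{34}).
\end{equation}
A nonconstant monomial in the $d_{ab}$ has expectation $O(\rho)$. By \eqref{deriv}, each derivative in $\lambda$ of this expectation is also $O(\rho)$, and $E'=-\frac nm\bbE v_2^2$. Therefore $s'=\mu_1$, and $E$, $s$, $\mu_j/s^2$, $\mu_j$ and their derivatives of any fixed order are $\prec1$.

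Since $2\Phi'=E+\Delta-1/\lambda$, we have $s(\lambda_*)=\lambda_*$. Letting $z\to1$ in \eqref{gap} gives $\kappa\le1-\mu_1(\lambda_*)$. So for large $n$, on the interval $\calL=[\lambda_*,\lambda_*+m^{-1/2}]$, we have $1-\mu_1\ge\kappa/2$ and $s(\lambda)\le\lambda$.

As a function of the channel output, $v_2$ has second derivative $\lambda v_4$. The posterior variance of $Z$ is $\lambda v_2$. Gaussian integration by parts thus gives
\[
\lambda\,\bbE v_4=\bbE[v_2(Z^2-1)]\ge\lambda\,\bbE v_2^2-\bbE v_2 .
\]
On $\calL$ this implies $\mu_2\ge\mu_1-s^2E/\lambda\ge\mu_1-1$. Consequently, on $\calL$,
\begin{equation}\label{stable}
1-\mu_1\ge\kappa/2,\qquad1-\mu_1+\mu_2/2\ge\kappa/4,\qquad\Psi''\prec1 .
\end{equation}

\medskip\noindent\emph{Step 3: A sum rule.}
Fix $\lambda\in\calL$, and write $E=E(\lambda)$ and $s=s(\lambda)$. For $0<\gamma\le1/\Delta$ set
\[
y=\frac1{1+\gamma E},\qquad\sigma=\gamma y,\qquad h=\lambda-\sigma,\qquad h_n=\lambda-q\sigma ,
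\]
and let $\nu_q$ denote the expectation in this model. As $\gamma$ increases, $\sigma$ goes from $0$ to $s$, with $d\sigma=y^2d\gamma$. The final value of $y$ is $\Delta s$. For $a\ne b$ define
\[
D_{ab}=L_{ab}-E,\qquad\bar D_{ab}=D_{ab}-\frac qm d_{ab},\qquad R_{ab}=Q_{ab}-y,
\]
and set all three to zero for $a=b$. As a function of the replicas, $\bar D_{ab}$ involves neither $q$ nor the last coordinate. By \eqref{deriv},
\begin{equation}\label{column}
\frac d{dq}\nu_q(f)=-\frac\gamma2\fsum_{a,b}\nu_q(fd_{ab}R_{ab}).
\end{equation}
By \eqref{dgamma}, $\frac d{d\gamma}\calI(\gamma,\lambda-\sigma)=\frac12E(y-y^2)+\frac12y\,\nu_1(D_{12}R_{12})$. The first term equals $\frac d{d\gamma}\phi(y)$, so
\begin{equation}\label{sumrule}
\calI(1/\Delta,\lambda-s)=J(\lambda)+\phi(\Delta s)+\frac12\int_0^{1/\Delta}y\,\nu_1(D_{12}R_{12})\,d\gamma .
\end{equation}
To begin the evaluation of the integrand we need a rough bound, proved in Appendix B.

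\begin{lemma}\label{apriori}
Under $\nu_q$, we have $R_{12}\prec m^{-1/256}$ and $\bar D_{12}\prec m^{-1/256}$, uniformly in $\lambda\in\calL$, $0<\gamma\le1/\Delta$ and $q\in[0,1]$.
\end{lemma}

\medskip\noindent\emph{Step 4: Operators on arrays.}
For a symmetric tame array $K$ with zero diagonal, put $\Sigma_aK=\fsum_bK_{ab}$ and $\Sigma K=\fsum_a\Sigma_aK$. Define two more such arrays by
\[
(\calJ K)_{ab}=\Sigma_aK+\Sigma_bK,\qquad(\calU K)_{ab}=\Sigma K\qquad(a\ne b).
\]
Then $\Sigma_a(\calJ K)=\Sigma K-\Sigma_aK$ and $\Sigma_a(\calU K)=0$. With $\Pi=2\calU-\calJ$ it follows that
\begin{equation}\label{algebra}
\Pi^2=\Pi,\qquad\calU^2=\Pi\calU=\calU\Pi=0,\qquad\Sigma\Pi=\Sigma\calU=0 .
\end{equation}
Set
\[
\calB=\Id-\calJ+\calU,\qquad\calG=s^{-2}\Big(\mu_1\Id+\frac{2\mu_1+\mu_2}4\calJ+\frac{\mu_3}2\calU\Big).
\]
All these operators commute, and \eqref{algebra} gives
\[
\calM:=s^2\calG\calB=\mu_1(\Id-\Pi)+\Big(\mu_1-\frac{\mu_2}2\Big)\Pi+\frac{\mu_2+\mu_3}2\,\calU .
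\]
For $t=\sigma^2/s^2\in[0,1]$ we obtain
\begin{equation}\label{inverse}
(\Id-t\calM)^{-1}=\frac{\Id-\Pi}{1-t\mu_1}+\frac\Pi{1-t\mu_1+t\mu_2/2}+\frac{t(\mu_2+\mu_3)}{2(1-t\mu_1)^2}\,\calU .
\end{equation}
The coefficients are $\prec1$ by \eqref{stable}.

The operator $\calB$ comes from \eqref{rowid}. Let $T_{abc}=D_{ab}+D_{ac}-D_{bc}$, which vanishes for $c=a$. For $c\ne a$ the square bracket in \eqref{rowid} equals $1/y+\gamma E\mathbf 1_{c=b}+\gamma T_{abc}$. Write $X_{ab}=\nu_q(fD_{ab})$ and $X'_{ab}=\nu_q(fR_{ab})$. After multiplication by $y$, \eqref{rowid} becomes
\[
X'_{ab}+\Sigma_aX'+\sigma y\,(X_{ab}+\Sigma_aX-\Sigma_bX)+\sigma\fsum_c\nu_q(fT_{abc}R_{ac})=0 .
\]
Subtract from this equation its signed sum over $b\ne a$. The result is
\begin{equation}\label{row}
\nu_q(fR_{ab})=-\sigma y\,(\calB X)_{ab}+\sigma\,\Xi_{ab},
\end{equation}
where $\Xi_{ab}$ is a finite integer combination of quantities $\nu_q(fD_{ce}R_{c'e'})$.

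The operator $\calG$ comes from the scalar channel. If $u^a$ is $x_n^a$ minus its posterior mean, then
\[
d_{ab}=v_2+\tfrac12((u^a)^2-v_2)+\tfrac12((u^b)^2-v_2)-u^au^b .
\]
The variables $v_2$, $(u^a)^2-v_2$ and $u^au^b$ ($a<b$) are pairwise uncorrelated. Put $\omega_{ab}=\frac nm d_{ab}-E$, so that $\nu_0(\omega_{ab})=0$. For $a\ne b$ and $c\ne e$ we find
\[
s^2\nu_0(\omega_{ab}d_{ce})=\mu_3+\frac{2\mu_1+\mu_2}4\,|\{a,b\}\cap\{c,e\}|+\mu_1\mathbf 1_{\{a,b\}=\{c,e\}} .
\]
Therefore
\begin{equation}\label{Gform}
\frac12\fsum_{c,e}\nu_0(\omega_{ab}d_{ce})K_{ce}=(\calG K)_{ab}.
\end{equation}

\medskip\noindent\emph{Step 5: A recursion for moments.}
A \emph{multiplier} is a linear combination, with deterministic coefficients $\prec1$, of the constant $1$ and finitely many functions $\pi/\rho$, where $\pi$ is a fixed nonconstant monomial in the $d_{ab}$. Each $\omega_{ab}$ is a multiplier, and so is the product of a multiplier with any $d_{ab}$. For $1<p\le2$ we have $\|\pi/\rho\|_{L^p}\le C\rho^{1/p-1}$, and $1/\rho\le m^{1/\alpha_0}$. H\"older's inequality with $p$ close to $1$ shows that, for every multiplier $\omega$,
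\begin{equation}\label{mult}
V\prec\Lambda\quad\Longrightarrow\quad\nu_q(|\omega V|)\prec\Lambda .
\end{equation}
This is how sparsity cancels the large factor $n/m$.

A \emph{term} is a quantity $m^{-j}\nu_q(\omega g)$, where $j\ge0$ is an integer, $\omega$ is a multiplier, and $g$ is a monomial in the $\bar D_{ab}$, possibly times a single $R_{ab}$. Its \emph{order} is $2j+\deg g$. Expanding $D=\bar D+qd/m$ inside a monomial produces the same monomial in $\bar D$, plus terms of higher order.

\begin{lemma}\label{loop}
Suppose that all terms of order greater than $r$ are $\prec m^{-\beta}$, and write $\approx$ for equality up to $O_\prec(m^{-\beta})$. Let $g$ be a monomial in the $\bar D_{ab}$ with $2j+\deg g+1=r$. For $a\ne b$ put
\[
K_{ab}=m^{-j}\nu_0(g\bar D_{ab}),\qquad K'_{ab}=m^{-j-1}\nu_0(\partial_{ab}g),
\]
where $\partial_{ab}$ is the derivative in the variable $\bar D_{ab}=\bar D_{ba}$. Then for every multiplier $\omega$,
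\begin{align}
m^{-j}\nu_q(\omega g\bar D_{ab})&\approx\nu_0(\omega)K_{ab},\label{l1}\\
m^{-j}\nu_q(\omega gR_{ab})&\approx-\sigma y\,\nu_0(\omega)(\calB K)_{ab},\label{l2}\\
K&\approx(\Id-t\calM)^{-1}\calG K'.\label{l3}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{column}, the derivative in $q$ of the left side of \eqref{l1} is a finite sum of terms of order $r+1$. At $q=0$ the expectation factorizes. This proves \eqref{l1}.

Apply \eqref{row} with $f=m^{-j}\omega g$. The remainder $\sigma\Xi_{ab}$ consists of terms of order greater than $r$. Applying \eqref{l1} to the finitely many entries in $(\calB X)_{ab}$ gives \eqref{l2}.

At $q=1$ the $n$ coordinates are exchangeable. Hence
\[
K_{ab}\approx m^{-j}\nu_1\big(g(D)D_{ab}\big)=m^{-j}\nu_1\big(g(D)\,\omega_{ab}\big).
\]
Expand $g(D)$ around $\bar D$. Contributions with two or more factors $d/m$ have order greater than $r$, so
\[
K_{ab}\approx m^{-j}\nu_1(\omega_{ab}g)+\sum_{c<e}m^{-j-1}\nu_1(\omega_{ab}d_{ce}\,\partial_{ce}g).
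\]
The sum consists of terms of order $r$. As in \eqref{l1} we may replace $\nu_1$ by $\nu_0$ in it, and it then equals $(\calG K')_{ab}$ by \eqref{Gform}. For the first term we use $\nu_0(\omega_{ab}g)=0$, followed by \eqref{column}, \eqref{l2} and \eqref{Gform}:
\[
m^{-j}\nu_1(\omega_{ab}g)=-\frac\gamma2\int_0^1\fsum_{c,e}m^{-j}\nu_q(\omega_{ab}d_{ce}\,gR_{ce})\,dq\approx\sigma^2(\calG\calB K)_{ab}.
\]
Thus $(\Id-t\calM)K\approx\calG K'$. These arrays have finitely many distinct entries, so \eqref{inverse} gives \eqref{l3}.
\end{proof}

We now improve the rough bound by descending induction, as is done for loop equations in random matrix theory \cite{BG}. By Lemma \ref{apriori} and \eqref{mult}, all terms of order at least $512$ are $\prec m^{-2}$. Suppose that this holds for all orders greater than some $r\ge3$. A term of order $r$ and degree zero has $j\ge2$, so it is $\prec m^{-2}$. In \eqref{l3}, the entries of $K'$ are zero or are terms of order $r$ whose degree is two less than that of $K$. Induction on the degree gives $K\prec m^{-2}$, and \eqref{l1}--\eqref{l2} extend the bound to every term of order $r$. Hence all terms of order at least $3$ are $\prec m^{-2}$.

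Now apply Lemma \ref{loop} with $r=\beta=2$ and $g=\bar D_{12}$. Let $H$ be the array with $H_{12}=H_{21}=1$ and all other entries zero. With $K^*=m^{-1}(\Id-t\calM)^{-1}\calG H$, we get
\begin{equation}\label{second}
\nu_1(D_{12}D_{ab})=K^*_{ab}+O_\prec(m^{-2}),\qquad\nu_1(D_{12}R_{12})=-\sigma y\,(\calB K^*)_{12}+O_\prec(m^{-2}).
\end{equation}
The same application shows that all terms of order $2$ are $\prec m^{-1}$. A last application, with $r=\beta=1$ and $g=1$, gives
\begin{equation}\label{firstmoment}
\nu_1(D_{12})\prec m^{-1}.
\end{equation}

\medskip\noindent\emph{Step 6: The mutual information.}
We have $H_{12}=1$ and $(\Pi H)_{12}=(\calU H)_{12}=2$. Also $\sigma y^2d\gamma=\frac12s^2dt$. By \eqref{second} and \eqref{inverse}, $m$ times the last term of \eqref{sumrule} equals, up to $O_\prec(m^{-1})$,
\begin{align*}
-\frac14\int_0^1\big[(\Id-t\calM)^{-1}\calM H\big]_{12}\,dt
&=\frac14\int_0^1\Big(\frac{\mu_1}{1-t\mu_1}-\frac{2\mu_1-\mu_2}{1-t\mu_1+t\mu_2/2}-\frac{\mu_2+\mu_3}{(1-t\mu_1)^2}\Big)dt\\
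&=\Psi(\lambda).
\end{align*}
So, uniformly on $\calL$,
\begin{equation}\label{rem}
\calR(\lambda):=m\,\calI\big(1/\Delta,\lambda-s(\lambda)\big)-mJ(\lambda)-m\phi(\Delta s(\lambda))-\Psi(\lambda)\prec m^{-1}.
\end{equation}
At $\lambda=\lambda_*$ this is \eqref{mainI}.

\medskip\noindent\emph{Step 7: The MMSE.}
Take $\gamma=1/\Delta$, so that $t=1$, and let $N(\lambda)=m\nu_1(D_{12})$. This is the total MMSE with side information $h=\lambda-s(\lambda)$, minus $mE(\lambda)$. By \eqref{firstmoment}, $N\prec1$. The I-MMSE relation and $s'=\mu_1$ give
\begin{equation}\label{Rprime}
\calR'=\tfrac12(1-\mu_1)N-\Psi' .
\end{equation}
Sum the first formula of \eqref{deriv} over the coordinates, and use $\fsum_{a,b}\mathbf 1_{a\ne b}=0$ to center both factors. By \eqref{second} and \eqref{algebra},
\[
\partial_h\nu(L_{12})=-\frac m2\fsum_{a,b}\nu_1(D_{12}D_{ab})=-\frac{\mu_1/s^2}{1-\mu_1}+O_\prec(m^{-1}).
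\]
Since $E'=-\mu_1/s^2$, it follows that $N'=m[(1-\mu_1)\partial_h\nu(L_{12})-E']\prec1$. Then \eqref{Rprime} and \eqref{stable} give $\calR''\prec1$ on $\calL$. By Taylor's formula and \eqref{rem},
\[
|\calR'(\lambda_*)|\le2m^{1/2}\sup_{\calL}|\calR|+m^{-1/2}\sup_{\calL}|\calR''|\prec m^{-1/2}.
\]
Together with \eqref{Rprime}, this proves \eqref{mainE}.
\end{proof}

\section{Evaluations in Three Regimes}\label{sec:eval}
For sublinear sparsity the correction has a closed form. Case (a) below contains the setting of \cite{Truong} with $\alpha<1$. Case (b) is the scaling of \cite{LBM}, in which recovery becomes possible, now for every $\alpha\in(0,1)$. Both corollaries of this section are proved in Appendix C.

\begin{corollary}\label{sub}
Fix $0<\alpha<1$ and $\delta,\Delta_0>0$, and assume one of the following.
\begin{itemize}
\item[(a)] $P_0$ has bounded support, $1\le k=O(n^\alpha)$, $m=\lceil\delta n^\alpha\rceil$ and $\Delta\ge\Delta_0$. Put $M_j=\bbE_{P_0}S^j$.
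\item[(b)] $P_0$ is supported on finitely many nonzero points, $k=n^\alpha$, $m=\lceil\delta k\log(n/k)\rceil$ and $\Delta=\Delta_0k/m$. The function
\[
\Phi_\infty(t)=\delta^{-1}\bbE_{P_0}\min(1,tS^2/2)+\phi(t\Delta_0/\delta)
\]
has a unique minimizer $t_*$. Put $M_j=\bbE_{P_0}[S^j\mathbf 1_{t_*S^2<2}]$.
\end{itemize}
Then $\liminf\kappa>0$. With $\tau=\Delta+kM_2/m$ and $\chi=kM_4/(2m\tau^2)$,
\begin{align*}
I(\bS;\bY|\bA)&=m\Phi(\lambda_*)-\tfrac12\big[\chi-\log(1+\chi)\big]+o(1),\\
\bbE\big\|\bS-\bbE[\bS|\bY,\bA]\big\|^2&=mE(\lambda_*)+o(1).
\end{align*}
In case (a) with $k=o(\sqrt n)$, moreover, $m\Phi(\lambda_*)=\frac m2\log(\tau/\Delta)+o(1)$ and $mE(\lambda_*)=kM_2+o(1)$.
\end{corollary}

In these regimes the replica prediction for the total MMSE therefore needs no correction, while the prediction for the mutual information is too large. The excess is of constant order in case (a) when $k\asymp m$ and $\Delta\asymp1$. It is of order $\log n$ in case (b) when $M_4>0$.

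\begin{corollary}\label{lin}
Let $m/n$, $k/n$ and $\Delta$ be fixed, so that $\Phi$ and $\Psi$ do not depend on $n$. Then \eqref{mainI} and \eqref{mainE} hold whenever $\Phi$ has a unique minimizer and $\Phi''(\lambda_*)>0$. This is the case for almost every $\Delta>0$.
\end{corollary}

Corollary \ref{lin} includes binary inputs and Bernoulli--Gaussian signals, on both sides of their phase transitions.

\appendix
\section*{Appendix A.}
This appendix proves Lemma \ref{ident}. Identity \eqref{rowid} extends, to arbitrary test functions, the integration by parts that relates the measurement and signal MMSE in \cite{BDMK}.

We may assume that $P_0$ has compact support, which justifies the manipulations below by dominated convergence. Indeed, condition $P_0$ on $[-M,M]$ and let $M\to\infty$. The joint law of the observations and finitely many replicas converges in total variation, and all moments of $\bx^a$ and $\bw^a$ stay bounded. So the identities pass to the limit, with \eqref{deriv} taken in integrated form.

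Let $p(\bx)$ be the density of $(\bY,\tilde\bY)$ given $\bA$ and $\bS=\bx$, and let $\mathcal Z=\int p\,d\tilP_0^{\otimes n}$. For a function $F$ of the observations and $N$ replicas,
\[
\nu(F)=\bbE_{\bA}\int d\mathbf y\,d\tilde{\mathbf y}\int F\,\mathcal Z^{1-N}\prod_{a\le N}p(\bx^a)\,\tilP_0^{\otimes n}(d\bx^a).
\]
Differentiating the weight $\mathcal Z^{1-N}\prod_ap(\bx^a)$ in any variable inserts $\partial\log p(\bx^c)$ and takes the signed sum over $c$. Since $\nabla_{\mathbf y}\log p(\bx^c)=-\bw^c$, integration by parts in $\mathbf y$ gives
\begin{equation}\label{ibpy}
\fsum_c\nu(fQ_{ac})=\nu(f).
\end{equation}
Likewise $\fsum_b\nu(f\tilde w^b)=0$, where $\tilde w^b=\tilde Y_n-\sqrt{h_n}\,x_n^b$. Apply the latter identity to $fx_n^a$. Since $\partial_{h_n}\log p(\bx^a)=x_n^a\tilde w^a/(2\sqrt{h_n})$,
\[
\partial_{h_n}\nu(f)=\frac1{2\sqrt{h_n}}\fsum_{a,b}\nu\big(fx_n^a(\tilde w^a-\tilde w^b)\big)=\frac12\fsum_{a,b}\nu\big(fx_n^a(x_n^b-x_n^a)\big).
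\]
Symmetrizing in $a,b$ gives the first formula in \eqref{deriv}.

Let $\mathbf a$ be the last column of $\bA$. Then $\partial_q\log p(\bx^a)=\frac12\sqrt{\gamma/q}\,x_n^a\,\bw^a\cdot\mathbf a$. Gaussian integration by parts in $\mathbf a$ yields
\[
\partial_q\nu(f)=\frac\gamma2\fsum_{a,b}\nu(fx_n^ax_n^bQ_{ab})-\frac\gamma2\fsum_a\nu\big(f(x_n^a)^2\big).
\]
Apply \eqref{ibpy} to $f(x_n^a)^2$ and symmetrize. This gives the second formula. Both formulas extend to $h_n=0$ and $q=0$ by continuity.

Finally, $Q_{ab}-Q_{aa}=m^{-1}\bw^a\cdot(\theta(\bx^a)-\theta(\bx^b))$. For fixed replicas, let $C_c$ be the covariance over $\bA$ between one coordinate of $\theta(\bx^a)-\theta(\bx^b)$ and the same coordinate of $\theta(\bx^c)$. By polarization, $C_c-C_a=-\gamma(L_{ab}+L_{ac}-L_{bc})$. Integration by parts in $\bA$, followed by \eqref{ibpy}, gives
\[
\nu\big(f(Q_{ab}-Q_{aa})\big)=\fsum_c\nu(fC_cQ_{ac})-\nu(fC_a)=\fsum_{c\ne a}\nu\big(f(C_c-C_a)Q_{ac}\big).
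\]
By \eqref{ibpy} again, $\nu(fQ_{aa})=\nu(f)-\fsum_{c\ne a}\nu(fQ_{ac})$. This proves \eqref{rowid}. \qed

\section*{Appendix B.}
This appendix proves Lemma \ref{apriori}. We first establish three facts about the model \eqref{aux} with arbitrary $q\in[0,1]$ and $\gamma,h,h_n\prec1$. None of them uses the hypothesis on $\kappa$.

Write $\langle\cdot\rangle$ for the posterior average and $\bw(\bx)=\bW+\theta(\bS-\bx)$. The information density, whose mean is $I(\bS;\bY,\tilde\bY|\bA)$, is $\imath=-\log\int e^{-\calH}d\tilP_0^{\otimes n}$, where
\[
\calH(\bx)=\frac{\|\bw(\bx)\|^2-\|\bW\|^2}2+\sum_i\Big(\frac{h_i}2(S_i-x_i)^2+\sqrt{h_i}\,\tilde W_i(S_i-x_i)\Big).
\]

\begin{lemma}\label{conc}
$\imath-\bbE\imath\prec m^{3/4}$.
\end{lemma}
\begin{proof}
The gradient of $\imath$ in the standard Gaussian variables $(\bW,\tilde\bW,\sqrt m\bA)$ has norm at most
\[
\|\bW\|+\Big\langle\|\bw\|+\max_i\sqrt{h_i}\,\|\bS-\bx\|+\sqrt{\gamma/m}\,\|\bw\|\,\|\bS-\bx\|\Big\rangle\prec\sqrt m .
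\]
A smooth function $F$ of a standard Gaussian vector satisfies $\|F-\bbE F\|_{L^p}\le C_p\|\nabla F\|_{L^p}$, with $C_p$ independent of the dimension \cite{Pisier}. Applying this given $\bS$, we get $\imath-F(\bS)\prec\sqrt m$, where $F(\bS)=\bbE[\imath|\bS]$.

Let $\bS'$ be an independent copy of $\bS$. Rearrange its first $n-1$ entries so that they are ordered like those of $\bS$, and call the result $\bS+\bv$. By symmetry $F(\bS+\bv)=F(\bS')$. If $N(u)$ and $N'(u)$ count the entries exceeding $u$ among the first $n-1$ entries of $\bS$ and $\bS'$, then
\[
\|\bv\|_1=|S_n-S_n'|+\int|N(u)-N'(u)|\,du .
\]
For $p\ge2$, Rosenthal's inequality gives $\|N(u)-N'(u)\|_{L^p}\le C_p\sqrt k\,P_0(|S|\ge|u|)^{1/p}$, which is integrable in $u$. Also $\|\bv\|_\infty\prec1$. Hence $\|\bv\|^2\prec\sqrt m$.

Replace $\bS$ by $\bS+\bv$, keeping the Gaussian variables fixed. By Jensen's inequality, $\imath$ increases by at most
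\[
\langle\bw\rangle\cdot\theta(\bv)+\tfrac12\|\theta(\bv)\|^2+\sum_i\Big(h_i\langle S_i-x_i\rangle\bv_i+\frac{h_i}2\bv_i^2+\sqrt{h_i}\,\tilde W_i\bv_i\Big).
\]
Since $\bv$ is independent of the Gaussian variables, this is $\prec m^{3/4}$. So $(F(\bS')-F(\bS))_+\prec m^{3/4}$. The difference has a symmetric law, and therefore $F(\bS)-\bbE F(\bS)\prec m^{3/4}$.
\end{proof}

The next lemma is a quantitative version, in every $L^p$, of the principle that differentiability of the free energy forces overlap concentration; see \cite{CI}. It applies in two cases: $\Theta^a=\theta(\bx^a)$ with $u=1$, or, in a homogeneous model, $\Theta^a=\bx^a$ with $u=h$. In each case one of the observations is $\sqrt u\,\Theta^1$ plus standard Gaussian noise, and $\|\Theta^1\|^2\prec m$. Let $I_r$ be the total mutual information when $u$ is replaced by $r$ and all else is unchanged.

\begin{lemma}\label{dist}
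For $0<\eta\le\min(u,1)$ put
\[
V_+=\frac{2(I_u-I_{u-\eta})}{m\eta},\qquad V_-=\frac{2(I_{u+\eta}-I_u)}{m\eta},\qquad\zeta=V_+-V_-+\frac{m^{-1/4}}\eta .
\]
If $\eta\ge m^{-1/4}$, then $\frac1{2m}\|\Theta^1-\Theta^2\|^2=V_++O_\prec(\sqrt\zeta)$.
\end{lemma}
\begin{proof}
The I-MMSE relation gives $0\le V_-\le V_+\prec1$, so $\zeta\prec1$. Realize the channel as the path $r\Theta^1+\bB_r$, with $\bB$ a Brownian motion. Let $\imath_r$ and $\hat\Theta_r$ be the information density and the posterior mean at time $r$. It\^o's formula gives the pointwise I-MMSE relation (cf.\ \cite{VW})
\[
d\imath_r=\tfrac12\|\Theta^1-\hat\Theta_r\|^2dr+(\Theta^1-\hat\Theta_r)\cdot d\bB_r .
\]
Over $[u-\eta,u]$ the martingale part is $\prec\sqrt m$, by the Burkholder--Davis--Gundy inequality. Put $T=\eta^{-1}\int_{u-\eta}^u\hat\Theta_r\,dr$. Convexity and Lemma \ref{conc} give
\begin{equation}\label{up}
m^{-1}\|\Theta^1-T\|^2\le V_++O_\prec(\zeta).
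\end{equation}

Let $T'$ be any function of the observations up to time $u$ and of the replica $\Theta^2$, with $\|T'\|^2\prec m$. Let $\xi=\eta\Theta^1+\bB_{u+\eta}-\bB_u$, and let $p$ be its density given those observations. Conditioning also on $\Theta^2$ does not change $p$. With $\varphi$ the density of $N(0,\eta\,\Id)$, the ratio $\varphi(\xi-\eta T')/p(\xi)$ has mean one, so the positive part of its logarithm is $\prec1$. Hence
\[
\imath_{u+\eta}-\imath_u=\log\frac{\varphi(\xi-\eta\Theta^1)}{p(\xi)}\le\log\frac{\varphi(\xi-\eta\Theta^1)}{\varphi(\xi-\eta T')}+O_\prec(1)=\frac\eta2\|\Theta^1-T'\|^2+O_\prec(\sqrt m).
\]
By Lemma \ref{conc},
\begin{equation}\label{low}
m^{-1}\|\Theta^1-T'\|^2\ge V_+-O_\prec(\zeta).
\end{equation}

Put $U^a=(\Theta^a-T)/\sqrt m$. From \eqref{up}, \eqref{low} with $T'=T$, and exchangeability, $\|U^a\|^2=V_++O_\prec(\zeta)$. Taking $T'=T\pm\sqrt\zeta(\Theta^2-T)$ in \eqref{low} then gives $2\sqrt\zeta\,|U^1\cdot U^2|\prec\zeta$. The claim follows by expanding $\frac12\|U^1-U^2\|^2$.
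\end{proof}

\begin{lemma}\label{first}
If $0<\gamma_1\prec1$ and $0\le h_1\prec1$, then
\[
\calI(\gamma_1,h_1)=\min_{y>0}\{J(h_1+\gamma_1y)+\phi(y)\}+O_\prec(m^{-1/32}).
\]
\end{lemma}
\begin{proof}
We use the adaptive interpolation of \cite{BM,BKMMZ}. The minimum may be restricted to $y\le1$. Let $\mathsf E(\gamma,h)=\nu(L_{12})\prec1$. This function is continuous, and it is Lipschitz and nonincreasing in $h$. By \eqref{dgamma},
\[
\partial_\gamma\calI=\frac{\mathsf E}{2(1+\gamma\mathsf E)}+\mathsf r,\qquad|\mathsf r|\le\nu(|L_{12}-\mathsf E|\,|Q_{12}|)\prec1 .
\]
For $h\ge\eta=m^{-1/8}$, apply Lemma \ref{dist} with $\Theta^a=\bx^a$. We have $\mathsf E(\gamma,h+\eta)\le V_-\le\mathsf E(\gamma,h)\le V_+\le\mathsf E(\gamma,h-\eta)$, so
\[
\mathsf r(\gamma,h)\prec\big(\mathsf E(\gamma,h-\eta)-\mathsf E(\gamma,h+\eta)+m^{-1/8}\big)^{1/2}.
\]
The Cauchy--Schwarz inequality and telescoping give, uniformly in $\gamma\le\gamma_1$,
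\begin{equation}\label{resid}
\int_0^{h_1+\gamma_1+1}|\mathsf r(\gamma,h)|\,dh\prec m^{-1/16}.
\end{equation}

Put $\ell_\gamma(e,e')=\frac e{2(1+\gamma e)}-\frac e{2(1+\gamma e')^2}$. As a function of $e\ge0$ it is maximal at $e=e'$. Given a continuous function $e'(\gamma)\ge0$ and $\xi\in[0,m^{-1/32}]$, consider the curve with $dh/d\gamma=-(1+\gamma e')^{-2}$ and $h(\gamma_1)=h_1+\xi$. Define $y\in(0,1]$ and $e_y\ge0$ by
\[
\int_0^{\gamma_1}\frac{d\gamma}{(1+\gamma e')^2}=\gamma_1y=\frac{\gamma_1}{1+\gamma_1e_y}.
\]
Then $\int_0^{\gamma_1}\ell_\gamma(e_y,e')\,d\gamma=\phi(y)$. Differentiating $\calI$ along the curve gives
\[
\calI(\gamma_1,h_1+\xi)=J(h_1+\xi+\gamma_1y)+\phi(y)+\int_0^{\gamma_1}\big[\ell_\gamma(\mathsf E,e')-\ell_\gamma(e_y,e')\big]d\gamma+\int_0^{\gamma_1}\mathsf r\,d\gamma .
\]

For the upper bound take $e'$ constant. Then $e_y=e'$, the square bracket is nonpositive, and every $y\in(0,1]$ can be obtained. For the lower bound take $e'=\mathsf E(\gamma,h(\gamma))$, solving the differential equation backward from $\gamma_1$. The bracket is then nonnegative.

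In both cases the map $\xi\mapsto h(\gamma)$ is increasing and does not shrink distances. In the second case this holds because $\mathsf E$ is nonincreasing in $h$. By \eqref{resid}, the average over $\xi$ of the last integral is $\prec m^{-1/32}$. Since $\calI$ and $J$ are Lipschitz in $h$ with constant $\prec1$, both bounds follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{apriori}]
\emph{The bound on $R$.} We apply Lemma \ref{dist} to the model $\nu_q$, with $\Theta^a=\theta(\bx^a)$. This requires $I_r$ for $r$ near $1$.

By the chain rule, $I_r$ is the information about $S_n$ plus the information about the other coordinates given $S_n$. The first part is at most $\frac12(r\gamma+h_n)\bbE S_n^2\prec1$, and the second does not depend on $(q,h_n)$. Thus $I_r=m\calI(r\gamma,h)+O_\prec(1)$. Replacing $\lambda$ by $\lambda_*$ changes $y$, $\sigma$ and $h$ by $O_\prec(m^{-1/2})$, which is negligible here. We therefore evaluate them at $\lambda_*$. Lemma \ref{first} and a change of variable give
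\[
\frac{I_r}m=\min_{z>0}F(r,z)+O_\prec(m^{-1/32}),\qquad F(r,z)=J\big(\lambda_*+\sigma(z-1)\big)+\phi(yz/r).
\]
Let $\Gamma(x)=J(\lambda_*)+Ex/2-J(\lambda_*+x)$. This function is convex and nonnegative, and $\Gamma(0)=0$. Since $\sigma E=1-y$,
\[
F(r,z)-F(r,1)=\phi(z)-\Gamma(\sigma(z-1))+\tfrac y2(r^{-1}-1)(z-1).
\]
For $r=1$ and $\gamma=1/\Delta$, the left side is $\Phi(z\lambda_*)-\Phi(\lambda_*)$. So \eqref{gap} says that $\Gamma(\lambda_*(z-1))\le(1-\kappa)\phi(z)$. For general $\gamma$ we have $\sigma\le\lambda_*$, and the same bound holds for $\Gamma(\sigma(z-1))$.

Now $\min_z\{\phi(z)+\frac x2(z-1)\}=-\phi(1+x)$. Hence for $|r-1|\le\kappa/4$,
\[
\min_zF(r,z)=F(r,1)+O\Big(\frac{(r-1)^2}\kappa\Big)=F(1,1)+\frac{1-y}2(r-1)+O\Big(\frac{(r-1)^2}\kappa\Big).
\]
With $\eta=m^{-1/64}$ we get $V_\pm=1-y+O_\prec(m^{-1/64})$. Lemma \ref{dist} gives $\frac1{2m}\|\bw^1-\bw^2\|^2=1-y+O_\prec(m^{-1/128})$. Since $Q_{aa}=1+O_\prec(m^{-1/2})$, we conclude that $R_{12}\prec m^{-1/128}$.

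\emph{The bound on $\bar D$.} Now let $\eta=m^{-1/256}$. Call a quantity negligible if it is smaller than every negative power of $m$. Each $\gamma d_{ab}R_{ab}$ is $\prec\eta^2$, so it exceeds a fixed multiple of $\eta$ in absolute value only with negligible probability. Let $f$ satisfy $\sup_q\nu_q(f^2)\le m^C$. By \eqref{column}, $|\frac d{dq}\nu_q(f)|\le\eta\,\nu_q(|f|)$ up to a negligible error. Apply this to $|f|$ with Gr\"onwall's lemma, and then to $f$. Up to negligible errors, for all $q,q'$,
\begin{equation}\label{gronwall}
\nu_q(|f|)\le2\nu_{q'}(|f|),\qquad|\nu_1(f)-\nu_0(f)|\le2\eta\,\nu_0(|f|).
\end{equation}

Fix an even $p$ and let $M=\nu_0(\bar D_{12}^p)^{1/p}$. We may assume that $M\ge\eta$. Exchangeability of the coordinates gives
\[
\nu_1(D_{12}^p)=\nu_1\big(\omega_{12}(\bar D_{12}+d_{12}/m)^{p-1}\big).
\]
Expand the power and use \eqref{gronwall}. Under $\nu_0$ the expectations factorize, with $\nu_0(\omega_{12})=0$ and $\nu_0(|\omega_{12}|d_{12}^j)\prec1$. This gives
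\[
\nu_1(D_{12}^p)\prec\eta M^{p-1}+\sum_{j=1}^{p-1}m^{-j}M^{p-1-j}\prec\eta M^{p-1}.
\]
On the other hand, \eqref{gronwall} gives $M^p\le C_p\,\nu_1(D_{12}^p)+C_pm^{-p}$. Hence $M\prec\eta$, and \eqref{gronwall} transfers this bound to every $\nu_q$.
\end{proof}

\section*{Appendix C.}
This appendix proves the results of Section \ref{sec:eval}.

\begin{proof}[Proof of Corollary \ref{sub}]
In case (a), let $\lambda\le2/\Delta_0+1$, and call every nonzero value \emph{weak}. In case (b), let $\lambda=t\log(1/\rho)$, with $t$ in a compact subset of $(0,\infty)$ that avoids the points $2/x^2$ for atoms $x$ of $P_0$. Call an atom $x$ weak if $tx^2<2$.

We claim that, outside an event of probability $O(\rho^{1+c})$ for some $c>0$, two replicas of the scalar channel are either equal and not weak, or consist of one zero and one weak value.

In case (a), let $\ell$ be the likelihood ratio of $\sqrt\lambda S+Z$, $S\sim P_0$, with respect to $Z$. Both replicas are nonzero with probability at most $\rho^2\bbE\ell(Z)^2/(1-\rho)=O(\rho^2)$. The claim follows with $c=1$.

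In case (b), let $p_x$ be $\tilP_0(\{x\})$ times the density of $N(\sqrt\lambda x,1)$, and let $p=\sum_xp_x$. The pair $(x,x')$ has probability $\int p_xp_{x'}/p$. Take a small $\beta>0$.
\begin{itemize}
\item For distinct nonzero $x,x'$, the probability is at most $\int\sqrt{p_xp_{x'}}\le\rho^{1+t(x-x')^2/8}$.
\item For $x'=0$ and $tx^2>2$, it is at most $\int p_x^{1-\beta}p_0^\beta\le\rho^{1-\beta+\beta(1-\beta)tx^2/2}$.
\item For $x=x'$ weak, it is at most $\int p_x^{1+\beta}p_0^{-\beta}\le C\rho^{1+\beta-\beta(1+\beta)tx^2/2}$.
\end{itemize}
All three exponents exceed $1$, which proves the claim.

By \eqref{cumul}, with errors $O(\rho^{1+c})$,
\begin{equation}\label{sparse}
\bbE v_2\simeq\rho\,\bbE_{P_0}[S^2;S\text{ weak}],\qquad\bbE v_4\simeq\rho\,\bbE_{P_0}[S^4;S\text{ weak}],\qquad\bbE v_2^2\simeq0 .
\end{equation}
In particular $\lambda^2E'(\lambda)\to0$, so $\Phi''(\lambda)\ge1/(4\lambda^2)$ on the ranges considered. On any such interval containing $\lambda_*$, the ratio in \eqref{gap} is at least $1/2$.

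In case (a) this covers $z\lambda_*\le2/\Delta$. Beyond that point, $\frac d{dz}\Phi(z\lambda_*)\ge\lambda_*\Delta/4\ge\frac12\lambda_*\Delta\,\phi'(z)$. Since $\lambda_*\ge1/\tau$, we get $\kappa\ge\Delta/(2\tau)$, which is bounded below.

In case (b), the I-MMSE relation, \eqref{sparse} and dominated convergence show that $\Phi(t\log(1/\rho))\to\Phi_\infty(t)$ locally uniformly. Together with $\Phi(\lambda)\ge\phi(\Delta\lambda)$, this gives $\lambda_*/\log(1/\rho)\to t_*$. The derivative of $\Phi_\infty$ jumps down at each point $2/x^2$, so $t_*$ is not such a point. The ratio in \eqref{gap} is therefore at least $1/2$ in a fixed neighbourhood of $z=1$. On compact sets outside this neighbourhood it is bounded below, by uniqueness of $t_*$. For $z$ near $0$ or $\infty$ it is bounded below because $\Phi(z\lambda_*)\ge\phi(z\lambda_*\Delta)$, while $\Phi(\lambda_*)$ is bounded and $\lambda_*\Delta$ has a positive limit. So $\liminf\kappa>0$.

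In both cases \eqref{sparse} gives $\mu_1,\mu_3\prec\rho^c$ and $\mu_2=2\chi+O_\prec(\rho^c)$ on $[\lambda_*,\lambda_*+1]$. On this interval $\Psi=-\phi(1+\chi)+O_\prec(\rho^c)$ and $\Psi''\prec1$. Taylor's formula gives $\Psi'(\lambda_*)\prec\rho^{c/2}$. Since $\rho$ is polynomially small, Theorem \ref{main} yields the two expansions.

Finally, in case (a) we have $mE(\lambda)=kM_2+O(k\rho)$ and $mJ(\lambda)=\lambda kM_2/2+O(k\rho)$ for $\lambda\le1/\Delta$. The minimum of $\lambda kM_2/(2m)+\phi(\Delta\lambda)$ is $\frac12\log(\tau/\Delta)$, attained at $\lambda=1/\tau$. If $k=o(\sqrt n)$ then $k\rho\to0$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{lin}]
If the minimizer is unique, the ratio in \eqref{gap} is continuous and positive for $z\ne1$. It tends to $2\lambda_*^2\Phi''(\lambda_*)$ as $z\to1$ and to $1$ as $z\to0$. Its lower limit as $z\to\infty$ is at least $\lambda_*\Delta$. Hence $\kappa>0$, and Theorem \ref{main} applies.

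The function $\Delta\mapsto\min\Phi+\frac12\log\Delta$ is concave, and each minimizer $\lambda_*$ gives a supergradient $\lambda_*/2$. So the minimizer is unique for all but countably many $\Delta$. If $\Phi'(\lambda_*)=\Phi''(\lambda_*)=0$, then $\Delta$ is a critical value of the smooth function $\lambda\mapsto1/\lambda-E(\lambda)$. These values form a null set, by Sard's theorem.
\end{proof}

\end{document}
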